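# NORMAL APPROXIMATION TO THE POSTERIOR DISTRIBUTION FOR GENERALIZED LINEAR MODELS WITH MANY FIXED OR SEQUENTIALLY CHOSEN COVARIATES

Claude

*Autonomous unpublished manuscript*

We bound the $L^1$-error of normal approximations to the posterior distribution in a generalized linear model with a smooth link, bounded linear predictors and a sufficiently flat prior. The log-likelihood need not be concave, and the $p$ covariates may be chosen in the light of earlier responses. Suppose that the covariate vectors have length $O(p^{1/2})$ and that the smallest design eigenvalue is at least of order $n$. Then the approximation centred at the maximum likelihood estimate is valid if $p^2/n\to0$, and Ghosal's approximation, centred at the score, is valid if $p^3/n\to0$. Two-stage designs show that neither condition can be relaxed in general. For nonrandom designs, Ghosal's approximation is valid as soon as the sum of the squared leverages tends to zero. This condition is also necessary when the second derivative of the link at the true predictors stays away from zero.

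Key words: Adaptive design, Bernstein–von Mises theorem, generalized linear model, high dimension, leverage, self-normalized martingale.

AMS 2020 Subject Classification: Primary 62F15, 62J12; Secondary 62L05.

## 1. Introduction

In a generalized linear model (GLM), the response $x_i$ observed at a covariate vector $z_i\in\mathbb R^p$ has the density

$$f(x_i;\theta_i)=\exp[x_i\theta_i-\psi(\theta_i)],\qquad \theta_i=g(z_i^T\beta),\qquad i=1,\dots,n,\tag{1.1}$$

with respect to a $\sigma$-finite measure. We call $g$ the link; it is canonical if it is the identity. The posterior distribution of $\beta$ is rarely tractable, and one would like to know how many covariates the model may contain before a normal approximation breaks down. The question arises for designs laid out in advance, and also for dose-finding studies, bandit experiments and other trials in which $z_i$ depends on $x_1,\dots,x_{i-1}$.

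Put $A_n=\sum_{i\le n}z_iz_i^T$, and let $h_i=z_i^TA_n^{-1}z_i$ be the leverages. For nonrandom designs with bounded linear predictors, Ghosal [5] proved that the posterior density $\pi_n^*$ of the standardized parameter satisfies

$$\int|\pi_n^*(u)-\phi_p(u;\Delta_n,I_p)|\,du\to_p0,\tag{1.2}$$

where $\Delta_n$ is the standardized score and $\phi_p(\cdot\,;m,\Sigma)$ is the $N_p(m,\Sigma)$ density. His growth condition is $p^3(\log p)\max_ih_i\to0$. For balanced designs, that is, when $\max_ih_i=O(p/n)$, it reads $(p^4\log p)/n\to0$.

For canonical links, Spokoiny [14] reached $p^3/n\to0$ and Katsevich [7] reached $p^2/n\to0$, in both cases up to a model-dependent factor. Katsevich's factor is an operator norm of the third derivative of the log-likelihood. She showed that it is bounded for logistic regression with Gaussian covariates. In a balanced Poisson one-way layout, however, it is of order $p^{1/2}$, and the condition returns to $p^3/n\to0$. Li and Lu [12], in a study of sparse models, treat several noncanonical links with concave log-likelihood under a similar operator-norm condition. In all these results the covariates are fixed or drawn without reference to the responses.

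For sequentially chosen covariates and fixed $p$, Lai and Wei [9] proved consistency of least squares when $\lambda_{\min}(A_n)\to\infty$ and $\log\lambda_{\max}(A_n)=o(\lambda_{\min}(A_n))$. Chen, Hu and Ying [3] extended this to quasi-likelihood estimates. Du, Nair and Janson [4] obtained posterior normality under the same condition in the normal linear model, and under weaker conditions in bandit models, including multi-armed exponential family bandits. Their dimension is fixed, and they leave more general models open.

We improve the theorem of [5] in two directions, keeping its general link and bounded predictors.

First, we allow any sequential choice of covariates, in growing dimension. Let $\eta^2$ be a nonrandom bound for the leverages and $d$ a nonrandom bound for a log-determinant of the design; both are defined in Section 2. Apart from a term due to the prior, the distance in (1.2) is $O(\eta d)$, while the normal approximation centred at the maximum likelihood estimate (MLE) has error $O(\eta d^{1/2})$. For balanced, well-conditioned designs these are $(p^3/n)^{1/2}$ and $(p^2/n)^{1/2}$. We show that both orders are attained under explicit nondegeneracy conditions on the model. We also show that, in every model, all normal approximations can fail once $\eta^2d$ is large.

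Secondly, for nonrandom designs we replace the growth condition of [5] by

$$L_n=\sum_{i=1}^nh_i^2\to0.\tag{1.3}$$

Since $L_n\le p\max_ih_i$, this gains at least a factor $p^2\log p$. If $g''$ stays away from zero at the true predictors and the prior term is negligible, the expected distance in (1.2) has exact order $\min(1,L_n^{1/2})$ for every design. Thus (1.3) is then necessary as well. Together the results show that sequential choice lowers the critical dimension for (1.2), in balanced designs, from $n^{1/2}$ to $n^{1/3}$. Our statements concern the shape of the posterior. As stressed in [4], they do not imply frequentist coverage under sequential sampling.

Several ingredients are borrowed. Measuring the error of a normal approximation through the gradient of the remainder is an idea of Kasprzak, Giordano and Broderick [6], also used in [7]. They apply a logarithmic Sobolev inequality in a region of strong concavity. We use Gaussian isoperimetry instead, which requires no such region. Our martingale bound rests on the recursion of Lai and Wei [9] and is related to the self-normalized inequality of Abbasi-Yadkori, Pál and Szepesvári [1]. The unfavourable designs are batched relatives of those used to bias least squares in [9], by Khamaru *et al.* [8] and by Lattimore [10].

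Section 2 states the two main theorems and derives them from six lemmas, which are proved in Section 3. Section 4 constructs the designs that attain the sequential bounds.

## 2. Setup and Main Results

Let $(\mathcal F_i)$ be a filtration such that $z_i$ is $\mathcal F_{i-1}$-measurable and $x_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_{i-1}$, let $x_i$ have the density (1.1). The rule selecting $z_i$ may be randomized but does not involve $\beta$, so it does not enter the likelihood. Probabilities refer to the true value $\beta_0$.

As in [5], the parameter is confined to $\Theta_n=\{\beta:\max_{i\le n}|z_i^T\beta|\le K\}$. For a prior density $\pi$, the posterior density is

$$\pi_n(\beta)\propto\pi(\beta)\prod_{i=1}^nf(x_i;g(z_i^T\beta)),\qquad\beta\in\Theta_n.\tag{2.1}$$

The restriction has no effect if $|z^T\beta|\le K$ for every admissible covariate $z$ and every $\beta$ in the support of the prior; see also Remark 2.1. Write

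$$\mu(t)=\psi'(g(t)),\quad w(t)=\psi''(g(t))g'(t)^2,\quad t_i=z_i^T\beta_0,\quad\varepsilon_i=x_i-\mu(t_i),$$

$$B_n=\sum_{i=1}^nw(t_i)z_iz_i^T,\qquad a_i=B_n^{-1/2}z_i,\qquad\Delta_n=\sum_{i=1}^n\varepsilon_ig'(t_i)a_i.\tag{2.2}$$

Let $\pi_n^*$ be the posterior density of $u=B_n^{1/2}(\beta-\beta_0)$. Let $\hat\beta$ maximize the likelihood over $\Theta_n$, and put $\hat u=B_n^{1/2}(\hat\beta-\beta_0)$ and $\hat B_n=\sum w(z_i^T\hat\beta)z_iz_i^T$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\psi$, $g$, $K$ and the number $K_0$ below. Their values may change from line to line, and $\asymp$ denotes bounds in both directions with such constants. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 2.1.** *Assume Conditions* (B0)–(B3) *below, which introduce $V,\eta,d$ and $\rho$. There are $c,C>0$ with the following property. If $\eta^2d\le c$, then outside an event of probability at most $C/d$, for every $n$ at which*

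$$A_n\ge V\quad\text{and}\quad\log\det(I_p+V^{-1}A_n)\le d,\tag{2.3}$$

*the MLE is unique and*

$$\|\hat u\|\le Cd^{1/2},\qquad\|\hat u-\Delta_n\|\le C\eta d,\tag{2.4}$$

$$\int|\pi_n(\beta)-\phi_p(\beta;\hat\beta,\hat B_n^{-1})|\,d\beta\le C(\eta d^{1/2}+\rho),\tag{2.5}$$

$$\int|\pi_n^*(u)-\phi_p(u;\Delta_n,I_p)|\,du\le C(\eta d+\rho).\tag{2.6}$$

The conditions are as follows.

**(B0)** The exponential family is nondegenerate. On an open interval containing $[-K,K]$, the link $g$ is three times continuously differentiable, $g'\ne0$, and $g$ takes values in the interior of the natural parameter space.

**(B1)** For a constant $K_0<K$, we have $|t_i|\le K_0$ for all $i$.

These are the model assumptions of [5], with the margin between the true predictors and the boundary made explicit.

**(B2)** The positive definite matrix $V$ and the positive numbers $\eta,d$ are nonrandom, and $z_i^TV^{-1}z_i\le\eta^2$ for all $i$.

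Thus $V$ is a level of information that the experiment is expected to reach. We do not assume that $A_n$ stabilizes after any nonrandom normalization. Note that (2.3) forces $h_i\le\eta^2$ and $d\ge p\log2$.

**(B3)** Let $E_r=\{\beta:\|V^{1/2}(\beta-\beta_0)\|\le r\}$. For some $\kappa\ge0$ and $1\le r\le\infty$, the prior density is positive on $E_r\cap\Theta_n$ and

$$|\log\pi(\beta)-\log\pi(\beta')|\le\kappa\big(1+\|V^{1/2}(\beta-\beta')\|\big),\qquad\beta,\beta'\in E_r\cap\Theta_n.$$

If $r=\infty$, we set $\rho=\kappa$. If $r<\infty$, we require $\pi$ to be the density of a probability measure $\Pi$, and set

$$\rho=\kappa+r^{-2}\big(d-\log\Pi(E_1)\big).$$

This condition covers both Lipschitz log-densities and densities with small local oscillation.

We now prepare the proof. Choose $K'>K$ such that $[-K',K']$ lies in the interval of (B0). Extend $g$ and $\chi=\psi\circ g$ from $[-K',K']$ to compactly supported $C^3$ functions on $\mathbb R$, denoted by the same letters. Define

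$$k_i(s)=\chi(t_i+s)-\chi(t_i)-\mu(t_i)\big(g(t_i+s)-g(t_i)\big),$$

$$G_i(s)=g(t_i+s)-g(t_i)-g'(t_i)s,\qquad R_i(s)=\varepsilon_iG_i(s)-k_i(s)+\tfrac12w(t_i)s^2.$$

Then $k_i(0)=k_i'(0)=0$ and $k_i''(0)=w(t_i)$. For $|t_i+s|\le K'$, $k_i(s)$ is a Kullback–Leibler divergence, and (B0) gives $k_i(s)\ge cs^2$. With $\bar\varepsilon_i=1+|\varepsilon_i|$,

$$R_i(0)=R_i'(0)=0,\qquad R_i''(0)=\varepsilon_ig''(t_i),\qquad\sup|R_i'''|\le C\bar\varepsilon_i.\tag{2.7}$$

Put $R(u)=\sum R_i(a_i^Tu)$. On $U_n=B_n^{1/2}(\Theta_n-\beta_0)$ the log-likelihood ratio equals

$$\ell(u)=\sum_i\big[\varepsilon_i\big(g(t_i+a_i^Tu)-g(t_i)\big)-k_i(a_i^Tu)\big]=u^T\Delta_n-\tfrac12\|u\|^2+R(u).\tag{2.8}$$

Since $\sum w(t_i)a_ia_i^T=I_p$ and $w(t_i)\asymp1$, we have $\|a_i\|^2\asymp h_i$ and, for all real $b_i$,

$$\sum(a_i^Tu)^2\asymp\|u\|^2,\qquad\Big\|\sum b_ia_i\Big\|^2\le C\sum b_i^2,\qquad\Big\|\sum b_ia_ia_i^T\Big\|_F^2\le C\sum b_i^2h_i.\tag{2.9}$$

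The second relation is dual to the first, and the third is the second applied to each column.

Finally, let $S_n=B_n^{1/2}((E_r\cap\Theta_n)-\beta_0)$ and $H(u)=\log\pi(\beta_0+B_n^{-1/2}u)$. Under (2.3) we have $\|V^{1/2}B_n^{-1/2}\|\le C$. Hence $S_n$ contains the ball of radius $c\min(r,1/\eta)$ about the origin, and $|H(u)-H(u')|\le C\kappa(1+\|u-u'\|)$ on $S_n$.

The first lemma turns a bound on a gradient into a bound on an $L^1$-distance. The second disposes of the region where the prior is not controlled. The third contains everything we need about sequential sampling.

**Lemma 2.1.** *Let $0<a\le1/2$, $q=1+1/a$ and $Y\sim N_p(m,I_p)$. Let $S$ and $G$ be Borel sets with $P(Y\in S)>0$ and $P(Y\in G)\ge3/4$. Suppose that $F\in C^1(\mathbb R^p)$ satisfies $E\|\nabla F(Y)\|^q\le\delta^q$ and*

$$F(u)-F(y)-\nabla F(y)^T(u-y)\le(\tfrac12-a)\|u-y\|^2,\qquad u\in S,\ y\in G.\tag{2.10}$$

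*Let $H$ be measurable, with $|H(u)-H(u')|\le\kappa(1+\|u-u'\|)$ on $S$. Then the probability density proportional to $1_Se^{F+H}\phi_p(\cdot\,;m,I_p)$ is within $L^1$-distance $C_a(\delta+\kappa+P(Y\notin S))$ of $\phi_p(\cdot\,;m,I_p)$, where $C_a$ depends only on $a$.*

**Lemma 2.2.** *Let* (2.3) *hold, and let $\eta\le K-K_0$, $\kappa\le1$ and $r<\infty$. Suppose that, for some $m\ge d$ and $c_0,C_0>0$,*

$$-m-C_0\|u\|^2\le\ell(u)\le m-c_0\|u\|^2,\qquad u\in U_n.$$

*Then $\int_{S_n^c}\pi_n^*\le\exp(Cm-cr^2)/\Pi(E_1)$, where $c,C$ may also depend on $c_0,C_0$.*

**Lemma 2.3.** *Let $\eta^2d\le1$. Outside an event of probability at most $C/d$, the following hold for all $n$ satisfying* (2.3) *and all $u\in\mathbb R^p$:*

$$\Big\|\sum\varepsilon_ig'(t_i+a_i^Tu)a_i\Big\|\le Cd^{1/2}(1+\eta\|u\|),\tag{2.11}$$

$$\Big\|\sum\varepsilon_ig''(t_i+a_i^Tu)a_ia_i^T\Big\|_F\le C\eta d^{1/2}(1+\eta\|u\|),\tag{2.12}$$

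$$\sum\bar\varepsilon_i^{\,2}h_i^2\le C\eta^2d.\tag{2.13}$$

*Proof of Theorem 2.1.* Fix data for which the conclusions of Lemma 2.3 hold, and fix $n$ satisfying (2.3). Since $|k_i''(s)-w(t_i)|\le C|s|$, relations (2.9) and (2.12) give

$$\|\nabla^2\ell(u)+I_p\|_F=\|\nabla^2R(u)\|_F\le C\eta(d^{1/2}+\|u\|).\tag{2.14}$$

In the same way, (2.11) gives $\|\nabla\ell(u)\|\le C(d^{1/2}+\|u\|)$, so that $|\ell(u)|\le C(d+\|u\|^2)$. Integrate (2.11) along the segment from $0$ to $u$ and use $k_i(s)\ge cs^2$. For small $\eta^2d$ this yields

$$\ell(u)\le Cd-c\|u\|^2,\qquad u\in U_n.\tag{2.15}$$

Choose $C_1$ such that $\ell(u)<0$ when $u\in U_n$ and $\|u\|>C_1d^{1/2}$. Let $G$ be the ball of radius $(C_1+3)d^{1/2}$ about the origin. By the bounds just obtained, there are constants $C_2\ge C_1+3$ and $a\in(0,1/4]$ such that

$$\ell(u)-\ell(y)-\nabla\ell(y)^T(u-y)\le-a\|u-y\|^2\tag{2.16}$$

whenever $y\in G$, $u\in U_n$ and $\|u\|\ge C_2d^{1/2}$. If $\eta^2d$ is small enough, the ball of radius $C_2d^{1/2}$ is interior to $U_n$, and $\nabla^2\ell\le-I_p/2$ on it by (2.14). Therefore (2.16) holds for all $y\in G$ and $u\in U_n$.

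It also follows that $\ell$ has a unique maximizer $\hat u$ on $U_n$, that $\|\hat u\|\le C_1d^{1/2}$, and that $\hat u-\Delta_n=\nabla R(\hat u)$. As $\nabla R(0)=0$, (2.14) proves (2.4).

For the remaining assertions we may suppose that $\rho$ is small, because an $L^1$-distance between densities is at most 2. Put $F(u)=R(u)-\nabla R(\hat u)^Tu$. Then $e^\ell$ is proportional to $e^F\phi_p(\cdot\,;\hat u,I_p)$, and (2.16) is the same as (2.10). Let $Y=\hat u+\xi$ with $\xi\sim N_p(0,I_p)$. Markov's inequality gives $P_\xi(Y\in G)\ge3/4$ and $P_\xi(Y\notin S_n)\le Cd(\eta^2+r^{-2})$. By (2.7),

$$\nabla F(Y)=\nabla^2R(\hat u)\xi+\sum b_ia_i,\qquad|b_i|\le C\bar\varepsilon_i(a_i^T\xi)^2.$$

Gaussian moment bounds, (2.9) and Minkowski's inequality show that, for $q=1+1/a$,

$$\big(E_\xi\|\nabla F(Y)\|^q\big)^{1/q}\le C\|\nabla^2R(\hat u)\|_F+C\Big(\sum\bar\varepsilon_i^{\,2}h_i^2\Big)^{1/2}\le C\eta d^{1/2}.$$

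Lemma 2.1 now applies to the posterior conditioned on $S_n$. If $r=\infty$, the conditioning has no effect. Otherwise Lemma 2.2, with $m=Cd$, bounds the discarded mass by $e^{-cr^2}\le C\rho$. Consequently

$$\int|\pi_n^*(u)-\phi_p(u;\hat u,I_p)|\,du\le C(\eta d^{1/2}+\rho).\tag{2.17}$$

Moving the centre to $\Delta_n$ costs at most $\|\hat u-\Delta_n\|$, which proves (2.6).

Finally, let $\Gamma=B_n^{-1/2}\hat B_nB_n^{-1/2}$. As $w$ is Lipschitz on $[-K,K]$, (2.9) gives $\|\Gamma-I_p\|_F\le C\eta\|\hat u\|\le C\eta d^{1/2}$. The Kullback–Leibler divergence of $N_p(\hat u,I_p)$ from $N_p(\hat u,\Gamma^{-1})$ is $\frac12[\operatorname{tr}(\Gamma-I_p)-\log\det\Gamma]\le C\eta^2d$. Pinsker's inequality and (2.17) yield (2.5). □

**Corollary 2.1.** *Consider a triangular array satisfying* (B0) *and* (B1) *with fixed $\psi,g,K_0,K$. Suppose that, for fixed $c_0,C_0>0$, we have $\|z_i\|^2\le C_0p$ and $P(A_n\ge c_0nI_p)\to1$. Suppose also that $\log\pi$ is Lipschitz on $\Theta_n$ with a nonrandom constant of order $o(n^{1/2})$. Then the distance in* (2.5) *tends to zero in probability if $p^2/n\to0$, and* (1.2) *holds if $p^3/n\to0$.*

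*Proof.* Take $V=c_0nI_p$, $\eta^2=C_0p/(c_0n)$ and $r=\infty$, so that $\rho\to0$. Since $\operatorname{tr}A_n\le C_0np$, the log-determinant in (2.3) is at most $p\log(1+C_0/c_0)$. Let $d/p\to\infty$ sufficiently slowly. □

**Corollary 2.2.** *Let $p$ be fixed, let the covariates be uniformly bounded, and assume* (B0) *and* (B1)*. Let $\pi$ be a probability density that is continuous and positive at $\beta_0$. Then the distance in* (2.5) *tends to zero almost surely on the event*

$$\{\lambda_{\min}(A_n)\to\infty,\ \ \log\lambda_{\max}(A_n)/\lambda_{\min}(A_n)\to0\}.$$

*Proof.* Fix a small $\delta>0$, and let $\kappa(\delta)$ be the oscillation of $\log\pi$ on the ball of radius $\delta$ about $\beta_0$. For each large $k$, apply Theorem 2.1 with $V=2^kI_p$, $\eta^2=O(2^{-k})$, $d=\delta^32^k$ and $r^2=\delta^22^k$. As $-\log\Pi(E_1)=O(k)$, we have $\rho=\kappa(\delta)+\delta+o(1)$. By the Borel–Cantelli lemma, only finitely many of the exceptional events occur.

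On the stated event, (2.3) holds for all large $n$ with $k$ defined by $2^k\le\lambda_{\min}(A_n)<2^{k+1}$. The upper limit of the distance is therefore $O(\delta+\kappa(\delta))$. Let $\delta\downarrow0$ along a sequence. □

**Remark 2.1.** Suppose that the log-likelihood is concave, as it is for canonical links, and that $\eta r\le K-K_0$. Then $E_r\subset\Theta_n$. For small $\rho$, (2.15) bounds the log-likelihood ratio by $Cd-cr^2<0$ on the boundary of $E_r$, and concavity extends this bound to the whole exterior. The proof of Lemma 2.2 needs nothing more about the exterior. Hence (2.5), (2.6) and Corollary 2.2 then hold without the restriction to $\Theta_n$ in (2.1).

For a nonrandom design we may take $V=A_n$, $\eta^2=\max_ih_i$ and $d=p$. Then (2.6) already improves on [5], but independence gives much more.

**Theorem 2.2.** *Let the covariates be nonrandom, with $A_n$ positive definite. Assume* (B0)*,* (B1)*, and* (B3) *with $V=A_n$ and $d=p$. Put*

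$$D_n=E\int|\pi_n^*(u)-\phi_p(u;\Delta_n,I_p)|\,du.$$

(a) *We have $D_n\le C(L_n^{1/2}+\rho)$.*

(b) *If, for some $c_*>0$,*

$$\sum g''(t_i)^2h_i^2\ge c_*L_n,\tag{2.18}$$

*then $D_n\ge c\min(1,L_n^{1/2})-C\rho$, with constants depending also on $c_*$.*

*In particular, if $\rho\to0$ and* (2.18) *holds with a fixed $c_*$, then* (1.2) *holds if and only if $L_n\to0$.*

In the next three lemmas the design is nonrandom. The vectors $\xi,\xi'$ are standard normal, independent of each other and of the data, and $Y=\Delta_n+\xi$. We write $\|X\|_q=(E\|X\|^q)^{1/q}$.

**Lemma 2.4.** *For every $q\ge2$,*

$$\|a_i^TY\|_q\le C_qh_i^{1/2},\qquad\|\nabla R(Y)\|_q\le C_qL_n^{1/2},\qquad E\|\nabla^2R(Y)\|_F^2\le CL_n.$$

**Lemma 2.5.** *The variable $\Xi=\sup_{v\ne0}\|v\|^{-2}\big|\sum\varepsilon_iG_i(a_i^Tv)\big|$ satisfies $E\,\Xi^2\le CL_n$.*

**Lemma 2.6.** *Under* (2.18) *there are constants $h_*,\theta,c>0$, depending also on $c_*$, with the following property. If $\max_ih_i\le h_*$, then $Y'=\Delta_n+\xi\cos\theta+\xi'\sin\theta$ satisfies*

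$$P\big(|R(Y')-R(Y)|\ge cL_n^{1/2}\big)\ge c.$$

*Proof of Theorem 2.2.* (a) We may suppose that $L_n$ and $\rho$ are small. Then $\eta\le L_n^{1/4}$ is small too. Choose a constant $a\in(0,1/6]$ such that $\sum k_i(a_i^Tv)\ge3a\|v\|^2$ whenever $\max_i|t_i+a_i^Tv|\le K'$. For a small constant $c_1\le\min(K-K_0,K'-K)$, let

$$G=\{y:\max_i\bar\varepsilon_i|a_i^Ty|\le c_1\}\subset U_n.$$

By Lemma 2.4 and the Cauchy–Schwarz inequality,

$$P(Y\notin G)\le c_1^{-4}\sum E\,\bar\varepsilon_i^{\,4}(a_i^TY)^4\le CL_n.$$

Together with Lemma 2.5, this shows that $P_\xi(Y\in G)\ge3/4$ and $\Xi\le a$, except for data in an event of probability at most $CL_n$.

Fix data outside that event. Take $y\in G$ and $u\in U_n$, and put $v=u-y$. By (2.7), for real $s,t$,

$$|R_i(s+t)-R_i(s)-R_i'(s)t-R_i(t)|\le C\bar\varepsilon_i|s|t^2.$$

Also $|t_i+a_i^Tv|\le K+c_1\le K'$. Hence

$$R(u)-R(y)-\nabla R(y)^Tv\le R(v)+Cc_1\|v\|^2\le(\tfrac12+\Xi-3a+Cc_1)\|v\|^2.$$

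If $Cc_1\le a$, this is (2.10) for $F=R$. We apply Lemma 2.1 with centre $\Delta_n$, $S=S_n$ and $\delta=(E_\xi\|\nabla R(Y)\|^q)^{1/q}$. Here $E\delta\le CL_n^{1/2}$ by Lemma 2.4 and Jensen's inequality. Since $E\|Y\|^2=2p$, we also have $P(Y\notin S_n)\le CL_n+Cp/r^2$.

It remains to bound the posterior mass of $S_n^c$ when $r<\infty$. As $\Xi\le a$, Lemma 2.2 applies with $m=p+C\|\Delta_n\|^2$. Because $E\|\Delta_n\|^2=p$, its bound is at most $e^{-cr^2}\le C\rho$, except with probability $Cp/r^2$. Taking expectations proves (a).

(b) Suppose first that $h_i>h_*$ for some $i$. Given the data, $a_i^TY$ is normal with variance at least $ch_*$. Whatever its mean, $P_\xi(Y\notin U_n)\ge c$, and so $D_n\ge c$.

Otherwise Lemma 2.6 applies. Let $Q=\pi_n^*/\phi_p(\cdot\,;\Delta_n,I_p)$. Then $Q=0$ off $U_n$, and $\log Q-R-H$ is constant on $S_n$. As in the proof of Lemma 2.1, there is a $C\kappa$-Lipschitz function $H_0$ on $\mathbb R^p$ with $|H-H_0|\le C\kappa$ on $S_n$. For $s,t>0$ one has $|s-1|+|t-1|\ge\frac12\min(1,|\log(s/t)|)$. Hence, whenever $Y$ and $Y'$ both lie in $B_n^{1/2}(E_r-\beta_0)$,

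$$|Q(Y)-1|+|Q(Y')-1|\ge\tfrac12\min\big(1,|R(Y')-R(Y)|\big)-|H_0(Y')-H_0(Y)|-C\kappa.$$

The excluded event has probability at most $Cp/r^2$. Given the data, $Y$ and $Y'$ are both $N_p(\Delta_n,I_p)$. So the left side has expectation $2D_n$, and $E|H_0(Y')-H_0(Y)|\le C\kappa$ by (3.2) below. Lemma 2.6 completes the proof. □

**Remark 2.2.** The hypotheses of [5] imply $\rho\to0$. In the notation of that paper, take $r=p(\log p)^{1/2}$ and $\kappa=2K_n\delta_nr$, which tends to zero by its Condition (A3). Its conditions on $\pi(\beta_0)$ and $\operatorname{tr}A_n$ give $-\log\Pi(E_1)=O(p\log n)$. This is $o(r^2)$ under its standing assumption $\log n=O(\log p)$.

**Remark 2.3.** Condition (2.18) holds for every design if $g''$ has no zero on $[-K_0,K_0]$. Examples are complementary log-log regression, and gamma or negative binomial regression with known shape and a log-linear mean. Some such condition is needed, since the normal linear model has an exactly quadratic log-likelihood. For balanced designs $L_n\asymp p^2/n$. In a one-way layout with cell sizes $n_j$, we have $L_n=\sum_j1/n_j$.

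## 3. Proof of the Lemmas

We use four known inequalities. Their constants do not depend on the dimension. If $\xi$ is standard normal and $P(\xi\in G)\ge1/2$, Gaussian isoperimetry ([11], Section 1.1) gives

$$P(\operatorname{dist}(\xi,G)>t)\le e^{-t^2/2}.\tag{3.1}$$

For locally Lipschitz $F$ and $q\ge1$, the Maurey–Pisier inequality [13] gives

$$\|F(\xi)-EF(\xi)\|_q\le C_q\|\nabla F(\xi)\|_q.\tag{3.2}$$

For martingale differences $X_i$ in a Hilbert space and $q\ge2$, Burkholder's inequality [2] and Minkowski's inequality give

$$\Big\|\sum X_i\Big\|_q^2\le C_q\sum\|X_i\|_q^2.\tag{3.3}$$

Lastly, let $\sigma_i$ be independent random signs, let $T\subset\mathbb R^n$ be bounded, and let $f_i$ be $l_i$-Lipschitz with $f_i(0)=0$. The contraction principle ([11], Theorem 4.12) gives

$$E\sup_{s\in T}\Big|\sum\sigma_if_i(s_i)\Big|^2\le4E\sup_{s\in T}\Big|\sum\sigma_il_is_i\Big|^2.\tag{3.4}$$

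By (B0) and (B1), $E(e^{s\varepsilon_i}\mid\mathcal F_{i-1})\le e^{Cs^2}$ for $|s|\le c$. In particular, the conditional moments of $\varepsilon_i$ of each order are uniformly bounded.

*Proof of Lemma 2.1.* We may suppose that $\delta+\kappa$ is below a small constant depending on $a$. The function $H_0(u)=\inf_{u'\in S}[H(u')+\kappa\|u-u'\|]$ is $\kappa$-Lipschitz, and $H-\kappa\le H_0\le H$ on $S$. Let $X=F+H_0-E(F+H_0)(Y)$. By (3.2), $\|X(Y)\|_q\le C_a(\delta+\kappa)$. Hence

$$G'=G\cap\{|X|\le1,\ \|\nabla F\|\le1\}$$

has probability at least $1/2$. For $u\in S$ and $y\in G'$, (2.10) gives

$$X(u)\le1+2\|u-y\|+(\tfrac12-a)\|u-y\|^2\le1+\frac2a+\frac{1-a}2\|u-y\|^2.$$

Minimize over $y\in G'$ and apply (3.1). Since $(1+a)(1-a)<1$, we obtain $E[1_S(Y)e^{(1+a)X(Y)}]\le C_a$.

On $S$ put $\tilde X=X+H-H_0$. The exponents $q$ and $1+a$ are conjugate, and $|e^x-1|\le|x|(1+e^x)$. Hölder's inequality therefore yields

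$$E\big|1_S(Y)e^{\tilde X(Y)}-1\big|\le C_a(\delta+\kappa)+P(Y\notin S).$$

Dividing $1_Se^{\tilde X}$ by its expectation at most doubles this distance. □

*Proof of Lemma 2.2.* Outside $E_r$ we have $\|u\|\ge cr$. As $\Pi$ is a probability measure, the integral of the likelihood ratio over $\Theta_n\setminus E_r$ with respect to $\Pi$ is at most $\exp(m-cr^2)$.

The ellipsoid $E_1$ lies in $\Theta_n$, and $\pi$ varies on it by a factor of at most $e^3$. By (2.3), the set $\{\|A_n^{1/2}(\beta-\beta_0)\|\le1\}$ lies in $E_1$ and occupies a fraction at least $e^{-d/2}$ of its volume. On this set $\ell\ge-m-C$. The normalizing integral is therefore at least $\Pi(E_1)\exp(-m-d/2-C)$. Since $m\ge d\ge\log2$, the result follows. □

*Proof of Lemma 2.3.* We may assume $d\ge p\log2$. Put

$$V_i=V+A_i,\qquad\omega_i=z_i^TV_{i-1}^{-1}z_i\le\eta^2,\qquad\bar\omega_i=z_i^TV_i^{-1}z_i=\frac{\omega_i}{1+\omega_i},\qquad W_k=\sum_{i\le k}\varepsilon_i^2\bar\omega_i.$$

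The quantity $\Lambda_k=\log\det(V^{-1}V_k)=\sum_{i\le k}\log(1+\omega_i)$ is predictable and dominates $\sum_{i\le k}\bar\omega_i$. Thus the martingale

$$\sum_{i\le k}\big(\varepsilon_i^2-E(\varepsilon_i^2\mid\mathcal F_{i-1})\big)\bar\omega_i1\{\Lambda_i\le d\}$$

has variance at most $Cd$. By Doob's inequality, except with probability $C/d$,

$$W_k\le C_3d\quad\text{for all }k\text{ with }\Lambda_k\le d.\tag{3.5}$$

Under (2.3), $V_i\le2A_n$ for $i\le n$, so $h_i\le2\bar\omega_i$. Since also $h_i\le\eta^2$ and $\sum h_i=p$, (3.5) implies (2.13).

Next let $v_i$ be predictable vectors in a Euclidean space, with $\|v_i\|\le1$. Set

$$Z_k=\sum_{i\le k}\varepsilon_iz_iv_i^T,\qquad Q_k=\|V_k^{-1/2}Z_k\|_F^2,\qquad m_i=Z_{i-1}^TV_{i-1}^{-1}z_i.$$

The Sherman–Morrison formula gives the recursion of [9],

$$Q_i-Q_{i-1}=\varepsilon_i^2\|v_i\|^2\bar\omega_i+\frac{2\varepsilon_iv_i^Tm_i-\|m_i\|^2}{1+\omega_i}.$$

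Let $N_k$ be the sum of the last terms over $i\le k$, so that $Q_k\le W_k+N_k$. Fix $x>0$, and let $\tau$ be the first $k$ with $Q_k>x$. For $i\le\tau$ we have $\|m_i\|^2\le\omega_iQ_{i-1}\le\eta^2x$. Therefore $\exp(\lambda N_{k\wedge\tau})$ is a supermartingale for $\lambda=c\min(1,\eta^{-1}x^{-1/2})$.

If $Q_k>x$ and $W_k\le x/2$ for some $k$, then $N_\tau>x/2$. By the maximal inequality this has probability at most $e^{-\lambda x/2}$. Taking $x=y^2d$ and using $\eta^2d\le1$, we get, for $y\ge\max(1,(2C_3)^{1/2})$,

$$P\big(Q_k^{1/2}>yd^{1/2}\text{ and }W_k\le C_3d\text{ for some }k\big)\le e^{-cyd}.\tag{3.6}$$

Now let $v_i(b)$, $b\in\mathbb R^p$, be predictable, bounded by 1 and 1-Lipschitz in $b$. Write $Q_k(b)$ for the corresponding form. For integers $l\ge1$ and $j\ge0$, take a $2^{-j}$-net $\mathcal N_{lj}$ of the ball of radius $l$, with at most $(3l2^j)^p\le e^{C(l+j)d}$ points. Apply (3.6) with $y=C_4(l+j)$ to the following sequences:

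- $v_i(b)$, for $j=0$ and $b\in\mathcal N_{l0}$;
- $2^{j-1}(v_i(b)-v_i(b^-))$, for $j\ge1$ and $b\in\mathcal N_{lj}$, where $b^-$ is a nearest point of $\mathcal N_{l,j-1}$.

For large $C_4$, the probabilities add up to at most $e^{-d}$. The quantity $Q_k^{1/2}$ is a seminorm of the sequence $(v_i)$. Summing along chains bounds it by $C_4d^{1/2}\sum_j2^{1-j}(l+j)\le Cld^{1/2}$ at all points of the nets in the ball of radius $l$. By continuity,

$$Q_k(b)^{1/2}\le Cd^{1/2}(1+\|b\|)\quad\text{for all }b\text{ and all }k\text{ with }W_k\le C_3d.\tag{3.7}$$

Let $\zeta_i=\eta^{-1}V^{-1/2}z_i$, so that $\|\zeta_i\|\le1$. Use (3.7) for $v_i(b)=cg'(t_i+\zeta_i^Tb)$ and for $v_i(b)=cg''(t_i+\zeta_i^Tb)\zeta_i$. As (3.7) holds for all $b$ at once, we may substitute $b=\eta V^{1/2}B_n^{-1/2}u$, for which $\zeta_i^Tb=a_i^Tu$. Under (2.3),

$$\|b\|\le C\eta\|u\|,\qquad B_n^{-1}\le CV_n^{-1},\qquad a_i^T=\eta\,\zeta_i^TV^{1/2}B_n^{-1/2},\qquad\|V^{1/2}B_n^{-1/2}\|\le C.$$

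These relations turn (3.7) into (2.11) and (2.12). □

*Proof of Lemma 2.4.* The $\varepsilon_i$ are now independent. For nonrandom elements $v_i,v_{ij}$ of a Hilbert space, one and two applications of (3.3) give, respectively,

$$\Big\|\sum\varepsilon_iv_i\Big\|_q^2\le C_q\sum\|v_i\|^2,\qquad\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_jv_{ij}\Big\|_q^2\le C_q\sum_{i\ne j}\|v_{ij}\|^2.\tag{3.8}$$

Since $\sum_j(a_i^Ta_j)^2\le Ch_i$, the first assertion follows.

Put $s_i=a_i^TY$ and $M=\sum\varepsilon_ig''(t_i)a_ia_i^T$. By (2.7) and (2.9),

$$\|\nabla R(Y)-MY\|^2\le C\sum\bar\varepsilon_i^{\,2}s_i^4,\qquad\|\nabla^2R(Y)-M\|_F^2\le C\sum\bar\varepsilon_i^{\,2}s_i^2h_i.$$

Both right sides have $L^q$-norm at most $C_qL_n$, by the Minkowski and Cauchy–Schwarz inequalities. By (3.8), $\|M\|_F$ has $L^q$-norm at most $C_qL_n^{1/2}$, and hence so has $M\xi$. It remains to consider

$$M\Delta_n=\sum_{i,j}\varepsilon_i\varepsilon_jg''(t_i)g'(t_j)(a_i^Ta_j)a_i.$$

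By (2.9), the diagonal part has squared length at most $C\sum\varepsilon_i^4h_i^2$. The other part is covered by (3.8), because $\sum_{i,j}(a_i^Ta_j)^2h_i\le CL_n$. □

*Proof of Lemma 2.5.* For $j\in\mathbb Z$, let $\mathcal I_j=\{i:4^jh_i\le1\}$ and

$$G_{ij}(s)=G_i(s)-\tfrac12g''(t_i)s^21\{i\in\mathcal I_j\},\qquad X_j=\sup_{\|v\|\le2^j}\Big|\sum_i\varepsilon_iG_{ij}(a_i^Tv)\Big|.$$

On $|s|\le2^j\|a_i\|$, the function $G_{ij}$ has Lipschitz constant at most $C\min(4^jh_i,1)$. Symmetrize, and apply (3.4) conditionally on the $\varepsilon_i$. This gives

$$EX_j^2\le C4^j\sum_ih_i\min(4^jh_i,1)^2.$$

Omitting indices with $h_i=0$, we obtain

$$\sum_j16^{-j}EX_j^2\le C\sum_ih_i^2\sum_j\min\big(4^jh_i,(4^jh_i)^{-1}\big)\le CL_n.$$

Let $M_j=\sum_{i\in\mathcal I_j}\varepsilon_ig''(t_i)a_ia_i^T$. The sets $\mathcal I_j$ are nested, so Doob's inequality gives $E\sup_j\|M_j\|_F^2\le CL_n$. Considering the shells $2^{j-1}<\|v\|\le2^j$, we see that $\Xi\le\frac12\sup_j\|M_j\|_F+4\sup_j4^{-j}X_j$. □

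*Proof of Lemma 2.6.* We first show that $E\|\nabla R(Y)\|^2\ge cL_n$. Keep the notation $M$ and $s_i$. Introduce the symmetric tensors $T=\sum R_i'''(0)a_i^{\otimes3}$ and $\bar T=ET$, and denote contraction by square brackets. Put $Z=MY+\frac12T[Y,Y]$.

Let $\varpi$ be a common bounded modulus of continuity of $g'''$ and $\chi'''$. Taylor's formula, (2.9) and Lemma 2.4 give

$$E\|\nabla R(Y)-Z\|^2\le C\sum E\big[\bar\varepsilon_i^{\,2}s_i^4\varpi(|s_i|)^2\big]\le\gamma(h_*)L_n,\tag{3.9}$$

where $\gamma(h)\to0$ as $h\to0$, uniformly in the design.

Given the data, $Z$ is the sum of a constant, of $(M+T[\Delta_n])\xi$, and of $\frac12T[\xi,\xi]$. Its conditional variance and Jensen's inequality show that

$$E\|Z\|^2\ge E\|M+T[\Delta_n]\|_F^2+\tfrac12\|\bar T\|_F^2.$$

As $E\Delta_n\Delta_n^T=I_p$, we have $E\|\bar T[\Delta_n]\|_F^2=\|\bar T\|_F^2$. Moreover,

$$(T-\bar T)[\Delta_n]=\sum_{i,j}\varepsilon_i\varepsilon_jg'''(t_i)g'(t_j)(a_i^Ta_j)a_ia_i^T.$$

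Apply (2.9) to the diagonal part and (3.8) to the rest. This gives $E\|(T-\bar T)[\Delta_n]\|_F^2\le C\sum h_i^3\le Ch_*L_n$. By the triangle inequality,

$$(E\|M\|_F^2)^{1/2}\le(1+\sqrt2)\|Z\|_2+C(h_*L_n)^{1/2}.$$

On the other hand, $E\|M\|_F^2=\sum E\varepsilon_i^2\,g''(t_i)^2\|a_i\|^4\ge cL_n$ by (2.18). For small $h_*$, these bounds and (3.9) prove the claim.

Now let $F(t)=R(\Delta_n+\xi\cos t+\xi'\sin t)$, so that $F'(0)=\nabla R(Y)^T\xi'$. We have $EF'(0)^2\ge cL_n$ and, by Lemma 2.4, $EF'(0)^4\le CL_n^2$. The Paley–Zygmund inequality gives

$$P\big(|F'(0)|\ge c_2L_n^{1/2}\big)\ge c_2\tag{3.10}$$

for a constant $c_2>0$. By rotation invariance, $F''(t)$ has the same law as $F''(0)=\xi'^T\nabla^2R(Y)\xi'-\xi^T\nabla R(Y)$. Gaussian integration by parts gives

$$E\big(\operatorname{tr}\nabla^2R(Y)-\xi^T\nabla R(Y)\big)^2=E\|\nabla R(Y)\|^2+E\|\nabla^2R(Y)\|_F^2.$$

Hence $EF''(t)^2=E\|\nabla R(Y)\|^2+3E\|\nabla^2R(Y)\|_F^2\le CL_n$, and

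$$\|F(\theta)-F(0)-\theta F'(0)\|_2\le C\theta^2L_n^{1/2}.$$

For a small constant $\theta$, this remainder exceeds $\frac12c_2\theta L_n^{1/2}$ in absolute value with probability at most $c_2/2$. The lemma follows from (3.10). □

## 4. Illustration by a Sequential Design

We now construct designs for which Theorem 2.1 cannot be improved. They gather the estimation errors of many nuisance coordinates into one coordinate. The posterior is thereby moved to a place where the log-likelihood has a different slope and curvature from those assumed by the approximation.

Let $p\ge2$, $N\ge1$ and $J\ge1$ be integers, and put $m=(p-1)J$. Let $e_0,\dots,e_{p-1}$ be the standard basis of $\mathbb R^p$. Take $\beta_0=0$ and a constant prior density, so that $\rho=0$. The residuals $\varepsilon_i=x_i-\mu(0)$ are then independent and identically distributed under any design. Set

$$N_k=2^{k-1}N,\qquad b_k=(2^{1-k}/m)^{1/2},\qquad k=1,\dots,J.$$

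At stage 0, the first $N$ observations are taken at $e_0$. Then, for each $j=1,\dots,p-1$, a batch of $N$ observations at $e_j$ starts group $j$.

Before stage $k\ge1$, group $j$ has $N_k$ observations. Let $S_{jk}$ be the sum of their residuals, and let $\bar c_{jk}$ be the mean of the $e_0$-coordinates of their covariates. Put $\sigma_{jk}=-1$ if $S_{jk}\ge0$, and $\sigma_{jk}=1$ otherwise. At stage $k$, add to group $j$ a batch of $N_k$ observations at

$$e_j+(\bar c_{jk}+\sigma_{jk}b_k)e_0.$$

The final sample size is $n=N+(p-1)2^JN$. All the functions $k_i$ equal one function $k$, and

$$k'''(0)=\psi'''(g(0))g'(0)^3+3\psi''(g(0))g'(0)g''(0).$$

**Theorem 4.1.** *Assume* (B0)*. The design above always satisfies* (B2) *and* (2.3)*, with $V=cNI_p$, $\eta^2=C/N$ and $d=Cm$. For suitable $c,C>0$, the following hold with probability at least $1-Cm^{-1/2}$.*

(a) *If $k'''(0)\ne0$ and $m\le cN$, the distance in* (2.6) *is at least $c\min(1,\eta d)$.*

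(b) *If $g''(0)\ne0$ and $m\le cN$, the distance in* (2.5) *is at least $c\eta d^{1/2}$.*

(c) *If $N\ge C$ and $m\ge CN$, the posterior density is at $L^1$-distance at least $0.01$ from every normal density.*

*Proof.* Let $\bar c_j$ be the final mean of the $e_0$-coordinates in group $j$. Put $v=e_0-\sum_j\bar c_je_j$ and $y_i=z_i^Tv$. Then $y_i=1$ for $i\le N$. Within each group the $y_i$ sum to zero, and $|y_i|\le Cm^{-1/2}$ because $\sum b_k\le Cm^{-1/2}$.

Stage $k$ merges two sets of $N_k$ observations whose mean $e_0$-coordinates differ by $\sigma_{jk}b_k$. Let $S'_{jk}$ be the residual sum of the new batch. The pooling formulas for centred sums of squares and products give

$$\sum_{i>N}y_i^2=\sum_{j,k}\frac{N_kb_k^2}2=\frac N2,\qquad X:=\sum_iy_i\varepsilon_i=\sum_{i\le N}\varepsilon_i+\sum_{j,k}\frac{b_k}2\big(|S_{jk}|+\sigma_{jk}S'_{jk}\big).$$

Write $\beta=\alpha v+\sum_{j\ge1}\gamma_je_j$, a change of coordinates with determinant one. Then

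$$\beta^TA_n\beta=\tfrac32N\alpha^2+2^JN\sum\gamma_j^2.\tag{4.1}$$

Since $\|v\|\le C$, it follows that $A_n\ge cNI_p$. Also $\|z_i\|\le C$ and $\det A_n=\frac32N(2^JN)^{p-1}$. This proves the first assertion.

We next describe a typical sample. Hölder's inequality and the fourth moment give $E|S_{jk}|\asymp N_k^{1/2}$, so $EX\asymp(Nm)^{1/2}$. The martingale terms in $X$ have total variance at most $CN$. Changing a residual of stage $l$ by $t$ changes $\sum_{j,k}b_k|S_{jk}|$ by at most $Cb_{l+1}|t|$ for $l<J$, and not at all for $l=J$. By the Efron–Stein inequality, this sum also has variance at most $CN$.

There are at most $3m$ batches. The squares of their standardized residual sums are independent, with bounded means and variances. Chebyshev's inequality and the Cauchy–Schwarz inequality now show that, with probability at least $1-Cm^{-1/2}$,

$$X\asymp(Nm)^{1/2},\qquad\Big|\sum_{i\le N}\varepsilon_i\Big|\le N^{1/2}m^{1/4},\qquad\Big|\sum\varepsilon_if_i\Big|\le C\Big(m\sum f_i^2\Big)^{1/2},\tag{4.2}$$

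the last for all sequences $(f_i)$ that are constant on batches. We work on this event, and we may assume that $m$ is large.

Put $s_i=z_i^T\beta$, and let $l(\beta)$ be the log-likelihood ratio. Its derivatives in the direction $v$ are

$$\partial_vl=\sum y_i[\varepsilon_ig'(s_i)-k'(s_i)],\qquad\partial_v^2l=\sum y_i^2[\varepsilon_ig''(s_i)-k''(s_i)].$$

Let $\mathcal B=\{\beta\in\Theta_n:\beta^TA_n\beta\le C_5m\}$, where $C_5$ is a sufficiently large constant. We have $\sum_{i>N}y_is_i=N\alpha/2$ and $\sum_{i>N}y_i^4\le CN/m$. On $\mathcal B$, moreover,

$$\sum_{i>N}y_i^2s_i^2\le C,\qquad\sum_{i>N}|y_i|s_i^2\le Cm^{1/2},\qquad\sum_{i>N}y_i^2|s_i|\le CN^{1/2}.$$

Expand the terms with $i>N$ about $s_i=0$, and use (4.2). Uniformly on $\mathcal B$,

$$\partial_vl(\beta)=g'(0)X-Nk'(\alpha)-\tfrac12w(0)N\alpha+O\big(m^{1/2}+N^{1/2}m^{1/4}|\alpha|\big),\tag{4.3}$$

$$\partial_v^2l(\beta)=-Nk''(\alpha)-\tfrac12w(0)N+O(N^{1/2}m^{1/4}).\tag{4.4}$$

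*Parts* (a) *and* (b). We also exclude the exceptional event of Theorem 2.1. In terms of $\beta$, the normal law in (2.6) is $N_p(\tilde\beta,B_n^{-1})$, with $\tilde\beta=B_n^{-1/2}\Delta_n$. By (4.1), its centre has $\alpha$-coordinate $\tilde\alpha=2g'(0)X/(3w(0)N)$. By (2.4), the coordinate $\hat\alpha$ of the MLE satisfies $|\hat\alpha-\tilde\alpha|\le Cm/N$. For small $m/N$, therefore,

$$|\tilde\alpha|\asymp|\hat\alpha|\asymp(m/N)^{1/2}.$$

Let $\phi$ be the normal density under consideration, let $Y$ have density $\phi$, and put $h=N^{-1/2}v$. With probability at least $3/4$ over $Y$, the segment $[Y-h,Y+h]$ lies in $\mathcal B$, and on it $\alpha$ is within $CN^{-1/2}$ of the coordinate of the centre. Call such a $Y$ regular. On the segment of a regular $Y$ we have $|\alpha|\asymp(m/N)^{1/2}$.

Let $\Lambda=\log(\pi_n/\phi)$ and $\delta=\int|\pi_n-\phi|$. If $t\delta\le1$, Markov's inequality gives $P(|\Lambda(Y)|>t\delta)\le2/t$. The shift $h$ has bounded Mahalanobis length, so the Cauchy–Schwarz inequality gives $P(|\Lambda(Y\pm h)|>t\delta)\le Ct^{-1/2}$. Take $t$ to be a large constant. Then either $\delta>1/t$, and we are done, or some regular $Y$ satisfies

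$$|\Lambda(Y)|+|\Lambda(Y+h)|+|\Lambda(Y-h)|\le3t\delta.\tag{4.5}$$

In case (a), $\partial_v\log\phi=g'(0)X-\frac32w(0)N\alpha$. By (4.3), on the segment,

$$|\partial_v\Lambda|\ge N|k'(\alpha)-w(0)\alpha|-Cm^{3/4}\ge cm.$$

Thus $|\Lambda(Y+h)-\Lambda(Y)|\ge cmN^{-1/2}$, and (4.5) proves (a).

In case (b), $\partial_v^2\log\phi=-v^T\hat B_nv=-Nw(\hat\alpha)-\frac12w(0)N+O(N^{1/2})$. Also $k''(\alpha)-w(\alpha)=(\mu(\alpha)-\mu(0))g''(\alpha)$. By (4.4), on the segment,

$$|\partial_v^2\Lambda|\ge cN|\alpha|-CN^{1/2}m^{1/4}\ge c(Nm)^{1/2}.$$

Thus $|\Lambda(Y+h)-2\Lambda(Y)+\Lambda(Y-h)|\ge c(m/N)^{1/2}$, and (4.5) proves (b).

*Part* (c). By (4.2), on $\Theta_n$,

$$-Cm-C\beta^TA_n\beta\le l(\beta)\le Cm-c\beta^TA_n\beta.$$

The set $\Theta_n$ is convex and contains $0$. So for $j\ge1$, the volume of $\Theta_n\cap\{\beta^TA_n\beta\le jm\}$ is at most $j^{p/2}$ times its value at $j=1$. As $p\le2m$, summing over shells gives posterior probability at least $1/2$ to $\{\beta^TA_n\beta\le C_6m\}$, for a constant $C_6$.

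Consider a line in the direction $v$ through a point of this set in $\Theta_n$. It meets $\Theta_n$ in a segment on which $|\alpha|\le K$. By (4.1) and $N\le m$, the segment lies in $\mathcal B$ if $C_5$ is large. On it, (4.3) reads

$$\partial_vl=g'(0)X+O\big(N+m^{1/2}+N^{1/2}m^{1/4}\big).$$

When $N$ and $m/N$ are large, the first term dominates. The conditional posterior density on the line is then monotone on a segment and zero elsewhere.

Such a density is at $L^1$-distance at least $0.04$ from any univariate normal density. To see this, take the normal to be standard, and the density to be nondecreasing up to its right endpoint $b$. If $b<2$, compare the masses of $(2,\infty)$. If $b\ge2$, compare those of $[0,1]$ and $[1,2]$.

The conditional laws of a multivariate normal distribution on parallel lines are normal. The distance between two joint densities is at least half the average distance between their conditional densities, the average being taken under either law. This gives the lower bound $\frac12\cdot\frac12\cdot0.04=0.01$. □

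Poisson regression satisfies the condition in (a). Exponential regression with a log-linear mean satisfies those in both (a) and (b).

For $J=1$ the experiment has two stages, and $n=(2p-1)N$. After the covariates are multiplied by $p^{1/2}$, which changes none of the distances, it satisfies the hypotheses of Corollary 2.1. Here $\eta d\asymp(p^3/n)^{1/2}$ and $\eta d^{1/2}\asymp(p^2/n)^{1/2}$, so both growth conditions in that corollary are sharp. In particular, if $n^{1/3}\ll p\ll n^{1/2}$, then (1.2) fails for Poisson regression, although $L_n\le Cp^2/n\to0$ for every realization of the design.

For $p=2$ and large $J$, we have $\lambda_{\min}(A_n)\asymp N$ and $\log(\lambda_{\max}(A_n)/\lambda_{\min}(A_n))\asymp J$. Part (c) then shows that the log-determinant bound $d$ in Theorem 2.1 cannot be replaced by the dimension.
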